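# A short proof of the i.i.d. representation for the covariate-matched U-statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller, Schick and Wefelmeyer (2003) showed that, in nonparametric regression with errors independent of the covariates, a kernel-weighted average of squared response differences equals the average of the squared errors up to $o_p(n^{-1/2})$. We give a short and self-contained proof. The estimator is a quadratic form whose matrix has trace $n$. Apart from the bias, one therefore needs only an upper bound on the sum of the squared entries of this matrix, and a lower bound on the density estimator supplies it. We keep the original conditions on the errors (mean zero, finite fourth moment), the regression function (Hölder, in effect with exponent above $1/4$), the kernel and the bandwidth. The covariate density on $[0,1]$ must be square-integrable and bounded away from zero, but need not be continuous.

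*AMS 2020 subject classifications.* Primary 62G08; secondary 62G07, 62G20.

*Key words and Phrases.* Error variance, difference-based estimator, quadratic form, graph Laplacian, kernel estimator.

## 1. Introduction

Consider independent observations $(X_i,Y_i)$, $i=1,\dots,n$, from the model $Y=r(X)+\varepsilon$. The function $r$ is unknown, and the error $\varepsilon$ is independent of $X$, with mean zero, variance $\sigma^2$ and finite fourth moment $\mu_4$. To estimate $\sigma^2$, Müller, Schick and Wefelmeyer (2003), henceforth MSW, proposed the covariate-matched U-statistic

$$U=\frac1{2n}\sum_{i,j}w_{ij}(Y_i-Y_j)^2 .$$

The weights $w_{ij}$ are computed from the covariates and add up to $n$; in the notation of MSW they are $W_{ij}/(n-1)$. Their Theorem 1 lists four asymptotic conditions on the weights under which

$$U=\frac1n\sum_{i=1}^n\varepsilon_i^2+o_p(n^{-1/2}). \tag{1.1}$$

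Their Theorem 2 obtains (1.1) for explicit kernel weights with a suitable bandwidth, when $r$ is Hölder and $X$ has a positive continuous density on $[0,1]$. The proof starts from a two-sided uniform approximation of a kernel density estimator, for which Bernstein's inequality is invoked. It then compares the reciprocals of this estimator at neighboring covariates. The comparison uses the modulus of continuity of the density in the interior and a separate bound near the endpoints.

Related estimators have been studied since. Tong, Liu and Wang (2008) simplify the weights, and Du and Schick (2009) develop another covariate-matched estimator. Shen, Gao, Witten and Han (2020) normalize the kernel globally and obtain minimax rates. For rates with multivariate covariates see Dobriban, Mukherjee, Robins and Wang (2026). Here we keep the estimator of MSW and simplify the proof.

We write $nU$ as a quadratic form with matrix $L$, as is customary for difference-based estimators; see Buckley, Eagleson and Silverman (1988) and Dette, Munk and Wagner (1998). Since $L$ has trace $n$, the quantity $A=n^{-1}\operatorname{tr}L^2$ is at least one. In Section 2 we show that, for non-negative symmetric weights, (1.1) holds if $A$ tends to one in probability and the conditional bias is $o_p(n^{-1/2})$. This is Theorem 1 of MSW with one of its four conditions removed.

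In Section 3 we treat the kernel weights. Because $A\ge1$, we only have to bound $A$ from above. Because $A$ is increasing in the weights, we may replace the random denominators by lower bounds. What remains is the second moment of a sum of conditionally independent variables. The argument needs no upper bound on the density estimator, no comparison of its values at different points, no modulus of continuity, and no splitting into interior and boundary. It proves Theorem 2 of MSW for all square-integrable densities on $[0,1]$ that are bounded away from zero.

The individual tools are standard. We take from MSW the split of $U$ into noise, cross and bias terms, the bound on the bias, and the lower bound on the smoothed density. The exponential argument in Section 3 is the usual one for lower tails of non-negative variables; see Maurer (2003). Inequality (3.5) is an instance of the contraction of the chi-square divergence under a Markov kernel; see Ali and Silvey (1966). The closest relative of our second moment bound that we know is Theorem 4.1(ii) of Lin and Han (2022). It gives mean square convergence of the column sums of a kernel smoothing matrix in a two-sample problem with almost everywhere continuous densities. We do not rely on any of these results; what we need is proved below.

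## 2. The representation for general weights

In this section nothing is required of the covariate distribution. The errors and weights are as follows.

ASSUMPTION 1. We have $E\varepsilon=0$ and $\mu_4=E\varepsilon^4<\infty$.

ASSUMPTION 2. The weights are functions of $X_1,\dots,X_n$ with $w_{ij}=w_{ji}\ge0$, $w_{ii}=0$ and $\sum_{i,j}w_{ij}=n$.

Let $L$ be the Laplacian matrix of the weights, with entries $L_{ii}=\sum_jw_{ij}$ and $L_{ij}=-w_{ij}$ for $i\ne j$. Then

$$z^\top Lz=\frac12\sum_{i,j}w_{ij}(z_i-z_j)^2,\quad z\in\mathbb R^n,$$

so $L$ is positive semidefinite, and its trace is $n$. Put $\rho=(r(X_1),\dots,r(X_n))^\top$ and

$$A=n^{-1}\operatorname{tr}L^2,\qquad B=n^{-1/2}\rho^\top L\rho .$$

From $\operatorname{tr}L=n$ we get

$$A-1=\frac1n\operatorname{tr}(L-I)^2=\frac1n\sum_i(L_{ii}-1)^2+\frac1n\sum_{i,j}w_{ij}^2\ \ge\ 0. \tag{2.1}$$

THEOREM 1. *Let Assumptions 1 and 2 be satisfied. If $A=1+o_p(1)$ and $B=o_p(1)$, then (1.1) holds, and $n^{1/2}(U-\sigma^2)$ is asymptotically normal with mean zero and variance $\mu_4-\sigma^4$.*

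PROOF. With $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^\top$ and $D=L-I$ we have

$$nU-\sum_i\varepsilon_i^2=\boldsymbol\varepsilon^\top D\boldsymbol\varepsilon+2\rho^\top L\boldsymbol\varepsilon+n^{1/2}B. \tag{2.2}$$

Write $E_X$ for expectation given the covariates. Since $D$ has trace zero,

$$\boldsymbol\varepsilon^\top D\boldsymbol\varepsilon=\sum_iD_{ii}(\varepsilon_i^2-\sigma^2)+2\sum_{i<j}D_{ij}\varepsilon_i\varepsilon_j .$$

The summands are conditionally orthogonal, and therefore

$$E_X[(\boldsymbol\varepsilon^\top D\boldsymbol\varepsilon)^2]\le2\mu_4\operatorname{tr}D^2=2\mu_4\,n(A-1)=o_p(n).$$

The eigenvalues of $L$ lie between $0$ and $(\operatorname{tr}L^2)^{1/2}=(nA)^{1/2}$, and therefore

$$E_X[(\rho^\top L\boldsymbol\varepsilon)^2]=\sigma^2\rho^\top L^2\rho\le\sigma^2(nA)^{1/2}\rho^\top L\rho=\sigma^2nA^{1/2}B=o_p(n). \tag{2.3}$$

By the conditional Chebyshev inequality, the right-hand side of (2.2) is $o_p(n^{1/2})$. This is (1.1), and the central limit theorem gives the last assertion. □

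REMARK 1. Conditions (2.4) and (2.5) of MSW say that the two averages in our (2.1) are $o_p(1)$, that is, $A=1+o_p(1)$. Their condition (2.7) says that $B=o_p(1)$. So Theorem 1 contains their Theorem 1. Their remaining condition (2.6) reads $\rho^\top L^2\rho=o_p(n)$. They note that it follows from $B=o_p(1)$ if $\max_i|L_{ii}-1|=o_p(1)$. The eigenvalue bound in (2.3) shows that it already follows from their other three conditions. Only this bound uses $w_{ij}\ge0$, so signed weights are allowed if their condition (2.6) is retained.

## 3. The representation for kernel weights

For the explicit weights we also need conditions on the covariate and the regression function.

ASSUMPTION 3. The covariate has a square-integrable density $g$ that vanishes outside $[0,1]$ and satisfies $g\ge a$ on $[0,1]$ for some $a>0$.

ASSUMPTION 4. There are $H<\infty$ and $\beta\in(0,1]$ such that $|r(x)-r(y)|\le H|x-y|^\beta$ for $x,y\in[0,1]$.

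Assumption 3 holds in particular for the positive continuous densities on $[0,1]$ considered by MSW.

Let $K$ be a symmetric probability density that vanishes outside $[-1,1]$ and is bounded by $\kappa$. For a bandwidth $b_n>0$ put $K_n(x)=K(x/b_n)/b_n$. The weights of MSW are

$$w_{ij}=\frac{K_n(X_i-X_j)}{2(n-1)}\Big(\frac1{\hat g_i}+\frac1{\hat g_j}\Big),\quad i\ne j,\qquad \hat g_i=\frac1{n-1}\sum_{j:j\ne i}K_n(X_i-X_j). \tag{3.1}$$

If some $\hat g_i$ is zero, we take $w_{ij}=1/(n-1)$ for all $i\ne j$ instead. Then Assumption 2 always holds. The proof shows that this exceptional event has probability tending to zero, so any other convention leads to the same result.

THEOREM 2. *Let Assumptions 1, 3 and 4 be satisfied. If $n^{1/2}b_n^{2\beta}\to0$ and $nb_n/\log n\to\infty$, then the statistic $U$ with weights (3.1) has the representation (1.1).*

PROOF. Let $\bar g_n(x)=\int K_n(x-y)g(y)\,dy$. Since $b_n\to0$, we may assume $b_n\le1/2$. For $x\in[0,1]$, one of the intervals $[x-b_n,x]$ and $[x,x+b_n]$ then lies in $[0,1]$, so that $\bar g_n(x)\ge a/2$. For $i\ne j$ define

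$$q_{ij}=\frac{K_n(X_i-X_j)}{(n-1)\bar g_n(X_i)},$$

and put $q_{ii}=0$. With $m=a(n-1)b_n/(2\kappa)$ we have

$$0\le q_{ij}\le\frac1m,\qquad E(q_{ij}\mid X_i)=\frac1{n-1},\quad i\ne j. \tag{3.2}$$

Denote the row and column sums by $S_i=\sum_jq_{ij}$ and $T_i=\sum_jq_{ji}$. Then $S_i=\hat g_i/\bar g_n(X_i)$, and if all $S_i$ are positive,

$$w_{ij}=\frac12\Big(\frac{q_{ij}}{S_i}+\frac{q_{ji}}{S_j}\Big). \tag{3.3}$$

*Row sums.* Put $t=(m^{-1}\log n)^{1/4}$. Then $t\to0$, and we may assume $t<1$. For $0\le z\le t$ we have $e^{-z}\le1-z+z^2/2\le1-(1-t/2)z$. Apply this to $z=mtq_{ij}$. Given $X_i$, the summands of $S_i$ are independent, so (3.2) and Markov's inequality yield

$$P(S_i<1-t)\le e^{mt(1-t)}E e^{-mtS_i}\le e^{mt(1-t)}e^{-mt(1-t/2)}=e^{-mt^2/2}.$$

Since $mt^2=t^{-2}\log n$, the event $G=\{\min_iS_i\ge1-t\}$ satisfies $P(G^c)\le n^{1-1/(2t^2)}\to0$.

*Column sums.* Given $X_1$, the summands of $T_1$ are independent, and $T_1$ has conditional mean $h(X_1)$, where

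$$h(y)=\int_0^1K_n(x-y)\frac{g(x)}{\bar g_n(x)}\,dx .$$

Hence, by (3.2),

$$ET_1^2\le Eh^2(X_1)+(n-1)Eq_{21}^2\le Eh^2(X_1)+\frac1m. \tag{3.4}$$

As $K_n$ is a probability density, the Cauchy–Schwarz inequality gives

$$Eh^2(X_1)\le\int\!\!\int_0^1K_n(x-y)\frac{g^2(x)}{\bar g_n^2(x)}\,dx\,g(y)\,dy=\int_0^1\frac{g^2(x)}{\bar g_n(x)}\,dx. \tag{3.5}$$

We have $\bar g_n\to g$ almost everywhere. This is immediate if $g$ is continuous on $[0,1]$, and holds in general by Lebesgue's differentiation theorem. The last integrand is dominated by $2g^2/a$, so the integral tends to $\int g=1$. Thus $ET_i^2=ET_1^2\le1+o(1)$.

*Conclusion.* On $G$, formula (3.3) shows that

$$L_{ii}\le\frac12\Big(1+\frac{T_i}{1-t}\Big),\qquad w_{ij}\le\frac1{(1-t)m}.$$

Using $(1+z)^2/4\le(1+z^2)/2$ and $\sum_{i,j}w_{ij}=n$, we find that on $G$,

$$A=\frac1n\sum_iL_{ii}^2+\frac1n\sum_{i,j}w_{ij}^2\le\frac12+\frac1{2(1-t)^2}\,\frac1n\sum_iT_i^2+\frac1{(1-t)m}.$$

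The right-hand side has expectation at most $1+o(1)$. Since $A\ge1$ and $P(G)\to1$, it follows that $E(|A-1|\mathbf 1_G)\to0$, and hence $A=1+o_p(1)$. Finally, on $G$ we have $w_{ij}=0$ unless $|X_i-X_j|\le b_n$, so that $0\le B\le\frac12H^2n^{1/2}b_n^{2\beta}\to0$. Theorem 1 now applies. □
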